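# Graphlet Degrees Align Correlated Random Graphs in Near-Linear Time Above Otter's Threshold and Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphlet orbit degrees are used as node signatures on the premise that a node stays recognizable when its network is perturbed. We study this premise for two Erdős–Rényi graphs on $n$ nodes with a hidden node correspondence, a known edge probability $p\le 1/2$, and a known constant edge correlation $\rho$. Suppose that $\rho^2$ exceeds Otter's constant $\alpha\approx0.338$ and that $np\ge\log^C n$, where $C$ depends on $\rho$. We give a randomized algorithm that recovers the entire correspondence with high probability in $O(m\log^C n)$ time, where $m$ is the number of edges. It compares estimated counts of rooted trees with $O(\log\log n)$ nodes. To our knowledge, this is the first near-linear time algorithm for any constant $\rho<1$.

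We also determine the graphlet size that alignment needs when only the standardized signatures are available, rounded to precision $\exp(-(\ln\ln n)^3)$. For $p=n^{-\theta}$ with fixed $0<\theta<1$ and any constant $\rho>0$, it is $(1+o(1))\frac{\theta}{1-\theta}\frac{\ln\ln n}{\ln\ln\ln n}$. For constant $p$, it is $\Theta(\sqrt{\log\log n})$.

## 1. Introduction

The orbit degrees of a node count the small connected induced subgraphs that contain it, classified by the position that the node occupies [1]. Together they form the node's graphlet degree signature. Signatures are compared to find proteins with similar functions [2] and to align networks [3]. Wang et al. [4] showed how to estimate the 3- and 4-node signature of a given node quickly by sampling trees rooted at it. They proposed larger graphlets, and the use of signatures in learning tasks, as the next steps.

However, a fast estimate does not tell us whether a signature identifies its node. If a constant fraction of the edges is changed, the counts change as well, and the node must still be told apart from $n-1$ competitors. We ask which graphlets make this possible, and whether they are cheap enough for large graphs.

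We work in the correlated Erdős–Rényi model [5], the standard benchmark for graph matching. Mao, Wu, Xu and Yu [6] solved it in polynomial time for $\rho^2>\alpha$. They count trees with $\Theta(\log n)$ edges for every pair of nodes, at a cost of $n^c$ for a large constant $c$. We show that exponentially smaller trees suffice once the average degree is a large enough power of $\log n$. Our contributions are as follows, for known $p\le1/2$ and known constant $\rho$.

1) We prove that one inner product of standardized signatures separates all true pairs from all false pairs. This requires a family of graphlets $H$ that are sparse enough for the given $p$ and satisfy $\sum_H\rho^{2e(H)}\ge10^8\ln n$, where $e(H)$ is the number of edges (Theorem 3).

2) We design a method, SIGAL, that recovers the whole correspondence with high probability in $O(m\log^Cn)$ time when $\rho^2>\alpha$ and $np\ge\log^Cn$ (Theorem 5).

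3) For rounded standardized signatures, we find the necessary graphlet size up to a constant factor in three density regimes, the sparsest of which requires $\rho^2>\alpha$. For $p=n^{-\theta}$ we find the leading constant too (Theorem 6).

Section 2 formulates the problem and Section 3 gives preliminaries. Section 4 analyzes the comparison of two signatures. Section 5 presents SIGAL, and Section 6 treats the graphlet size. Section 7 discusses related work and Section 8 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Let $V$ be a set of $n$ nodes. For each unordered pair $f$ of nodes, let $A_f$ and $B_f$ be Bernoulli variables with mean $p\le1/2$ and correlation $\rho\in(0,1]$. Different pairs are independent. Let $\pi$ be an independent, uniformly random permutation of $V$.

The graph $G$ has the edges $uv$ with $A_{uv}=1$. The graph $G'$ has the edges $\pi(u)\pi(v)$ with $B_{uv}=1$. Given $p$, $\rho$ and the adjacency lists of both graphs, we want to find $\pi$. Throughout, $\rho$ is fixed and $n\to\infty$.

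An **orbit** $H$ is a connected graph with at least two nodes and a distinguished root, taken up to root-preserving isomorphism. The **orbit degree** $d_v^{(H)}$ is the number of induced subgraphs that are isomorphic to $H$ with root $v$. The **$k$-signature** of $v$ lists its orbit degrees for all orbits with at most $k$ nodes.

An orbit is **prime** if it stays connected when its root is deleted. A **copy** of $H$ at $v$ is a subgraph of the complete graph on $V$ that is isomorphic to $H$ with root $v$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $m$ | number of edges of $G$ |
| $h(F)$, $e(F)$ | numbers of non-root nodes and of edges of $F$ |
| $\mathcal C_H(v)$ | set of copies of $H$ at $v$ |
| $N_H$ | $\lvert\mathcal C_H(v)\rvert=(n-1)\cdots(n-h(H))/\mathrm{aut}(H)$ |
| $X_H(v)$, $Y_H(y)$ | standardized orbit degrees in $G$ and $G'$ |
| $\mathcal H$, $D$ | a family of prime orbits and its size |
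| $\mu$ | $\sum_{H\in\mathcal H}\rho^{2e(H)}$ |
| $T(v,y)$ | score of node $v$ of $G$ against node $y$ of $G'$ |

## 3. Preliminaries

We use two theorems. The first is classical.

**Theorem 1 (Counting trees [7]).** *Let $r_b$ be the number of unlabeled rooted trees with $b$ nodes. Then $r_b\le4^b$ and $r_b^{1/b}\to1/\alpha$, where $\alpha=0.338\ldots$*

The second changes the coordinates of the signature. Put
$$\bar A_f=\frac{A_f-p}{\sqrt{p(1-p)}},\qquad \bar A_S=\prod_{f\in E(S)}\bar A_f,\qquad X_H(v)=N_H^{-1/2}\sum_{S\in\mathcal C_H(v)}\bar A_S .$$
Define $\bar B_S$ in the same way, and define $Y_H(y)$ from $G'$ as $X_H(v)$ is defined from $G$. Each $X_H(v)$ has mean 0 and variance 1. The **standardized $k$-table** of $G$ lists $X_H(v)$ for all nodes $v$ and all prime orbits $H$ with at most $k$ nodes.

**Theorem 2 (Standardizing signatures).** *Given $n$ and $p$, the standardized $k$-table and the table of the $k$-signatures of all nodes determine each other.*

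We also use the Chernoff bounds. If $Z$ is a sum of independent indicators with mean $\lambda$, then
$$P(Z\le\lambda/2)\le \exp(-\lambda/8),\qquad P(Z\ge3\lambda/2)\le \exp(-\lambda/12).$$

## 4. Comparing Two Signatures

**Basic idea.** The standardized degrees of prime orbits behave like independent Gaussian variables. For a true pair, $X_H(v)$ and $Y_H(\pi(v))$ have correlation $\rho^{e(H)}$. For a false pair they are almost uncorrelated. A weighted inner product therefore has mean $\mu$ or about 0, with fluctuations of order $\sqrt\mu$. If its tails are Gaussian, $\mu$ of order $\log n$ is enough to separate all $n^2$ pairs. Our main technical task is to prove such tails.

### 4.1 The Score

We allow weights on the copies, so that the analysis also covers estimated signatures. Fix weights $\omega(S),\omega'(S)\in[1/2,3/2]$ that do not depend on the graphs. Put
$$\hat X_H(v)=N_H^{-1/2}\sum_{S\in\mathcal C_H(v)}\omega(S)\bar A_S ,$$
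and define $\hat Y_H(y)$ from $G'$ and $\omega'$ in the same way. For a family $\mathcal H$ of $D$ prime orbits, the score is
$$T(v,y)=\sum_{H\in\mathcal H}\rho^{e(H)}\hat X_H(v)\hat Y_H(y).$$

Suppose that every member of $\mathcal H$ has at most $k$ nodes and maximum degree at most $R$. Suppose also that every subgraph $F$ of a member satisfies $e(F)\le\kappa h(F)$, where $\kappa\ge1$. We call $\mathcal H$ **good** if
$$\mu\ge10^8\ln n\qquad\text{and}\qquad np^\kappa\ge\big(100\,(R+2)^kDk\ln n\big)^{6(R+1)^2}.\tag{1}$$

**Theorem 3 (Separation).** *Let $\mathcal H$ be good. With probability at least $1-n^{-2}$, the following hold for all $v$ and $y$:*
$$\tfrac{3}{16}\mu<T(v,y)<3\mu\quad\text{if }y=\pi(v),\qquad\qquad T(v,y)<\tfrac5{64}\mu\quad\text{otherwise}.$$

In particular, the test $T(v,y)\ge\mu/8$ makes no error on any pair.

### 4.2 Three Families of Orbits

Table 2 defines two sizes, $k_+$ and $k_-$, in three regimes. The second is used in Section 6.

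**Table 2: Graphlet sizes.**

| Regime | $k_+$ | $k_-$ |
|---|---|---|
| (I) $\rho^2>\alpha$ and $(\ln n)^C/n\le p\le1/2$ | $\dfrac{\ln\ln n}{\ln(\rho^2/\alpha)}$ | $\dfrac{\ln\ln n}{\ln(1/\alpha)}$ |
| (II) $p=n^{-\theta}$, with $0<\theta<1$ fixed | $\dfrac{\theta}{1-\theta}\dfrac{\ln\ln n}{\ln\ln\ln n}$ | equal to $k_+$ |
| (III) $p\in(0,1/2]$ fixed | $\sqrt{\dfrac{2\ln\ln n}{\ln(1+\rho^2)}}$ | $\sqrt{\dfrac{2\ln\ln n}{\ln2}}$ |

**Theorem 4.** *Fix $\epsilon>0$, and in regime (I) let $C=C(\rho,\epsilon)$ be large enough. In each regime and for all large $n$, there is a good family whose members all have the same number $k\le(1+\epsilon)k_+$ of nodes. In regime (I) its members are trees, $D\le4^k$, and the family can be listed in polylogarithmic time.*

### 4.3 Discussion

Denser graphs contain more kinds of graphlets, so smaller ones suffice and any constant correlation can be tolerated. Trees need $\rho^2>\alpha$, but they work at every density covered by regime (I) and are cheap to count. With $k=O(\log\log n)$, both the number of trees and the overhead of color coding are polylogarithmic. The next section exploits this.

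## 5. SIGAL: Alignment in Near-Linear Time

Take the tree family of Theorem 4 with $\epsilon=1$. Comparing all pairs of nodes would take $n^2$ tests. SIGAL avoids this by testing a node only against the neighbors of an already matched partner.

**Step 1 (estimate the signatures).** Let $r=k!/k^k$ and $t=\lceil12(k+3)r^{-1}\ln n\rceil$. Draw $t$ independent uniform colorings of the nodes of $G$ with $k$ colors. Let $\omega(S)$ be $1/(tr)$ times the number of colorings in which $S$ receives $k$ different colors. Compute $\hat X_H(v)$ for all $H\in\mathcal H$ and all $v$, as described in the Appendix. Do the same independently for $G'$.

**Step 2 (match one node).** Choose a node $v_0$ of $G$. Match it to the first node $y$ of $G'$ with $T(v_0,y)\ge\mu/8$.

**Step 3 (spread the matching).** Perform $\lceil\ln^2n\rceil$ rounds. In each round, every unmatched node $u$ of $G$ picks a uniformly random neighbor $x$. If $x$ was matched to $x'$ in an earlier round or in Step 2, test $u$ against all neighbors $y$ of $x'$ in $G'$. Match $u$ to the first $y$ with $T(u,y)\ge\mu/8$, if there is one.

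**Theorem 5 (Near-linear time alignment).** *For every fixed $\rho\in(\sqrt\alpha,1]$ there is a constant $C$ such that the following holds whenever $(\ln n)^C/n\le p\le1/2$. With probability $1-O(n^{-2})$, SIGAL outputs $\pi$ and uses $O(m\log^Cn)$ arithmetic and memory operations.*

## 6. The Graphlet Size Needed for Alignment

We now consider rules that see only signatures, at a finite precision. The **rounded $k$-table** is the standardized $k$-table with every entry rounded to the nearest multiple of
$$\eta=\exp(-(\ln\ln n)^3).$$
This unit is smaller than the standard deviation of an entry by more than any power of $\log n$.

**Theorem 6.** *Fix $\epsilon,\delta\in(0,1)$ and one of the regimes of Table 2, with $C$ as in Theorem 4.*

*(i) If $k\ge(1+\epsilon)k_+$, a rule that sees only the rounded $k$-tables of $G$ and $G'$ recovers $\pi$ with probability $1-O(n^{-2})$.*

*(ii) Let $k\le(1-\epsilon)k_-$, and in regime (I) assume also that $np\le\exp(\sqrt{\ln n})$. Then every rule that sees only the rounded $k$-tables matches $\delta n$ or more nodes correctly with probability $o(1)$.*

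The two sizes agree in regime (II). In the other regimes they differ by a constant factor, which tends to 1 as $\rho\to1$. Part (ii) is an entropy bound. It makes no claim about unrounded signatures.

## 7. Related Work

Pržulj [1] introduced orbit degrees, and Kuchaiev et al. [3] aligned networks by matching similar signatures and extending from seeds. Yaveroğlu et al. [8] observed that some orbit degrees are redundant. Theorem 2 organizes such relations by the standard product rule for subgraph counts. Wang et al. [4] estimate the signature of one node and bound the variance of the estimate. These works do not prove that signatures identify nodes under noise.

For correlated Erdős–Rényi graphs, degree profiles succeed when $1-\rho=O(\log^{-2}n)$ [9]. Mao, Rudelson and Tikhomirov reached $1-\rho\le(\log\log n)^{-C}$ in near-quadratic time [10]. They then reached constant $\rho$ close to 1 in time $n^{2+o(1)}$, for $np\le n^{1/(C\log\log n)}$ [11]. Barak et al. [12] used subgraph counts to obtain quasi-polynomial algorithms. Ding and Li [13] gave a polynomial-time algorithm for every constant $\rho>0$ at polynomially large degree, with an exponent that depends on the parameters.

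The closest work is by Mao, Wu, Xu and Yu [6]. Our score has the same form as theirs, an inner product of signed counts of rooted trees. Their use of color coding [14] for signed counts goes back to their work on detection [15]. They apply second moments to trees with $\Theta(\log n)$ edges, whereas we apply moments of order $\log n$ to trees with $O(\log\log n)$ edges. This change is what makes the signatures short and cheap. Their theorem also covers degrees down to the connectivity threshold of the common edges, which ours does not. Theorem 5 improves the running time, and does not enlarge the range in which polynomial time is known.

Ganassali, Massoulié and Semerjian [16] found Otter's threshold, and a Gaussian limit indexed by trees, for testing correlation between Galton–Watson trees. That picture motivates Theorem 3. Muratori and Semerjian [17] studied faster truncations of the associated scores at constant degree. Our weights in Step 1 come from balanced hashing [18]. Step 3 combines seeded propagation [3, 19] with pull rumor spreading [20].

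## 8. Conclusions and Future Work

For $\rho^2>\alpha$, $p\le 1/2$ and sufficiently large polylogarithmic degree, estimated signatures of trees with $O(\log\log n)$ nodes align correlated random graphs in near-linear time. At the precision of Section 6, the required graphlet size is determined up to a constant factor in three regimes.

The results are asymptotic. The constants are large, and we report no experiments. It remains open to cover degrees between $\log n$ and $\log^Cn$, to close the gap between $k_-$ and $k_+$, and to prove a lower bound for unrounded signatures.

## Appendix

### Implementation Details

Fix a coloring $c$. For a rooted tree $F$ and a set $I$ of $|V(F)|$ colors, define $g(F,I,v)$ as follows. Take all maps $V(F)\to V$ that send the root to $v$ and use each color of $I$ exactly once, and sum the product of $\bar A_f$ over the images $f$ of the edges. All these maps are injective. For a single node, $g(F,I,v)=\mathbf 1(I=\{c(v)\})$.

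Otherwise, delete an edge at the root of $F$. This leaves a tree $F_1$ containing the root and a tree $F_2$ rooted at the other end of the edge. Then
$$g(F,I,v)=\sum_{I=I_1\sqcup I_2}g(F_1,I_1,v)\sum_{u\ne v}\bar A_{vu}\,g(F_2,I_2,u).$$
For any vector $z$,
$$\sqrt{p(1-p)}\sum_{u\ne v}\bar A_{vu}z_u=\sum_{u:\,A_{vu}=1}z_u-p\Big(\sum_{u\in V}z_u-z_v\Big).$$
Hence the inner sums for all $v$ cost $O(n+m)$ operations, and one tree under one coloring costs $O(k3^k(n+m))$.

Summing $g(H,[k],v)$ over the colorings and dividing by $tr\cdot\mathrm{aut}(H)\sqrt{N_H}$ gives $\hat X_H(v)$. Since $r\ge\exp(-k)$, the total cost is $2^{O(k)}(n+m)\log n$. One score costs $O(D)$ operations.

All square roots cancel in $T$. If $p$ and $\rho$ are rationals with $O(\log n)$ bits, the computation can therefore be done exactly with numbers of polylogarithmic length.

### Proof of Theorem 2

For a rooted graph $F$, possibly disconnected, let $\mathrm{inj}(F,v)$ count the injective homomorphisms from $F$ to $G$ that send the root to $v$. For connected graphs with a given number of nodes, these counts and the orbit degrees are related by an invertible triangular linear system. We use two further identities.

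(a) Suppose that $F$ is disconnected. Let $F_2$ be a component without the root and let $F_1$ be the rest. Give $F_2$ any root. Then
$$\mathrm{inj}(F_1,v)\sum_u\mathrm{inj}(F_2,u)=\mathrm{inj}(F,v)+\sum_{F'}\mathrm{inj}(F',v).$$
Here $F'$ ranges over the graphs obtained by identifying at least one node of $F_2$ with a node of $F_1$, injectively. Each $F'$ has fewer nodes than $F$. If instead $F$ is the union of two smaller graphs $F_1,F_2$ that share only the root, the same argument expands $\mathrm{inj}(F_1,v)\,\mathrm{inj}(F_2,v)$.

(b) Expanding the products $\bar A_S$ writes $X_H(v)$ as a nonzero multiple of $\mathrm{inj}(H,v)$, plus a linear combination of $\mathrm{inj}(F,v)$ over the proper spanning subgraphs $F$ of $H$.

Given the signatures, (a) and induction on the number of nodes determine $\mathrm{inj}(F,v)$ for every $F$ with at most $k$ nodes. Then (b) gives the standardized table.

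For the converse, use induction on the number of nodes and then on the number of edges. Apply (b) when $F$ is a prime orbit, and (a) to every other $F$ with at least two nodes. ∎

### Proof of Theorem 3

Condition on $\pi$ and relabel $G'$ so that $\pi$ is the identity. Fix nodes $v,w$, possibly equal, and write $T=T(v,w)$. Put $\Lambda=np^\kappa$.

Let $q$ be an even integer with $4\ln n\le q\le5\ln n$. Condition (1) gives $n\ge(100k)^{24}$, so such a $q$ exists, and $(n-1)\cdots(n-h)\ge n^h/2$ for $h<k$. It also gives
$$\mu\ge2q,\qquad \Lambda^{1/6}\ge\big(8(R+2)^kD(2qk+2)\big)^{(R+1)^2}.\tag{2}$$

**The mean.** We have $\mathbb E[\bar A_S\bar B_{S'}]=\rho^{e(S)}$ if $S$ and $S'$ have the same edges, and 0 otherwise. For $v=w$ this gives $\mu/4\le\mathbb ET\le9\mu/4$.

For $v\ne w$, a contributing $S$ must contain $w$, and it determines $S'$. A fraction $h(H)/(n-1)$ of the copies at $v$ contain $w$. Therefore
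$$0\le\mathbb ET\le\frac{9\mu k}{4(n-1)}\le\frac{\mu}{64}.$$
It now suffices to prove that $P(|T-\mathbb ET|\ge\mu/16)\le n^{-4}$.

**Placements.** Consider at most $2q$ *slots*, each with a type $H\in\mathcal H$ and a root in $\{v,w\}$. A *placement* assigns to each slot a copy of its type at its root. Copies in different slots are counted separately, even if they coincide.

Let $\nu_f$ be the number of copies that contain the edge $f$. A placement is *covered* if $\nu_f\ge2$ for every edge that it uses. Its *weight* is
$$\prod_{\text{slots}}N_H^{-1/2}\prod_{f:\,\nu_f>0}p^{1-\nu_f/2}.$$

A *visit* is a slot together with a non-root node $x$ of its copy. The visit is *special* if $x\in\{v,w\}$ or if $x$ lies in at least three copies. Two slots are *twins* if they have the same rooted copy and no special visit. The non-root nodes and the edges of a twin pair lie in no other copy.

**Lemma.** *For any $j$ slots with given types and roots, where $1\le j\le2q$, the covered placements without twins have total weight at most $D^{-j}$.*

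*Proof.* Consider such a placement, with $s$ special visits.

*Step 1: $j\le(R+1)s$.* At most $s$ slots have a special visit. Let $S$ be the copy in a slot without one, and let $o$ be its root.

Each node $x$ of $S-o$ lies in exactly one other copy. Since the placement is covered, these two copies have the same edges at $x$. As $S-o$ is connected, the other copy is the same copy $S^*$ for every $x$. It follows that $S-o$ is a component of $S^*-o$.

If $o$ were the root of $S^*$, primality would give $S^*=S$, and the two slots would be twins. So $o$ is a special visit of $S^*$. The graph $S^*-o$ has at most $R$ components, and each of them belongs to at most one such slot. Hence at most $Rs$ slots have no special visit.

*Step 2: the cost of special visits.* Let the copies be $S_1,\dots,S_j$, and let $z$ be the number of nodes outside $\{v,w\}$ in their union. We claim that
$$n^z\prod_in^{-h(S_i)/2}\prod_fp^{1-\nu_f/2}\le\Lambda^{-s/6}.\tag{3}$$
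Let $F_i\subseteq S_i$ consist of the nodes and edges of $S_i$ that lie in both an earlier and a later copy, together with the nodes of $S_i$ in $\{v,w\}$. Let $h(F_i)$ count its nodes other than the root of $S_i$.

An edge $f$ lies in $\nu_f-2$ of the graphs $F_i$. A node $x\notin\{v,w\}$ that lies in $c_x\ge2$ copies lies in $c_x-2$ of them. If $s_0$ visits go to $v$ or $w$, then
$$\sum_ih(F_i)=s_0+\sum_x(c_x-2)=\sum_ih(S_i)-2z .$$
The left side of (3) therefore equals
$$\prod_i\big(n^{h(F_i)}p^{e(F_i)}\big)^{-1/2}\le\Lambda^{-\sum_ih(F_i)/2}.$$
Since $c_x-2\ge c_x/3$ when $c_x\ge3$, we have $\sum_ih(F_i)\ge s/3$. This proves (3).

*Step 3: counting shapes.* Describe each copy by an embedding of its type. The *shape* of a tuple of embeddings records which visits go to the same node, and which go to $v$ or to $w$. A shape is realized by at most $n^z$ tuples.

Fix a rooted spanning tree of each type. Scan the visits slot by slot, with parents before children, and encode each visit as follows.

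- If its node is not $v$ or $w$ and has not been visited, write "new".
- Otherwise, if the visit is special, or its parent is the root, or its parent's visit is special, write "pointer". Then name $v$, $w$, or an earlier visit to the same node. There are at most $2qk+2$ choices.
- In the remaining case, the node and its parent each lie in exactly one other copy. This is the same copy $S^*$, because the edge between them is covered. The copy $S^*$ is earlier, because the node has been visited. The parent's position in $S^*$ is already known, so write the index of the node among its at most $R$ neighbors there.

The code determines the shape. It has at most $kj$ symbols, from an alphabet of size $R+2$. By Step 1, the number of pointers is at most $s+Rs+Rj\le(R+1)^2s$. So the number of shapes with $s$ special visits is at most
$$(R+2)^{kj}(2qk+2)^{(R+1)^2s}.$$

*Step 4: summation.* Each copy of $H$ has $\mathrm{aut}(H)$ embeddings, and $N_H^{-1/2}/\mathrm{aut}(H)\le\sqrt2\,n^{-h(H)/2}$. By Steps 1–3 and (2), the total weight is at most
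$$2^{j/2}(R+2)^{kj}\sum_{s\ge j/(R+1)}\big(8(R+2)^kD\big)^{-(R+1)^2s}\le2\cdot2^{j/2}(8D)^{-j}\le D^{-j}.$$
This proves the lemma. ∎

**The $q$-th moment.** Put $\xi(S,S')=\bar A_S\bar B_{S'}-\mathbb E[\bar A_S\bar B_{S'}]$. Then
$$T-\mathbb ET=\sum_H\frac{\rho^{e(H)}}{N_H}\sum_{S\in\mathcal C_H(v),\,S'\in\mathcal C_H(w)}\omega(S)\omega'(S')\,\xi(S,S').$$
Expand the $q$-th power. Each of the $q$ factors, which we call a *unit*, has a type $H_i$ and two slots of that type, rooted at $v$ and at $w$. We obtain a sum over types and placements of multiples of $\mathbb E\prod_i\xi(S_i,S_i')$.

This expectation vanishes if the placement is not covered, since an edge used once contributes an independent factor of mean zero. It also vanishes if the two slots of one unit are twins, since that unit is then centered and independent of the others.

For a covered placement,
$$\Big|\mathbb E\prod_i\xi(S_i,S_i')\Big|\le2^q\prod_fp^{1-\nu_f/2}.\tag{4}$$
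To see this, expand the product into $2^q$ terms. Each subtracted mean has absolute value at most 1, and the remaining expectation factors over edges. Suppose that an edge has remaining multiplicity $\ell\le\nu_f$. It contributes 1 if $\ell=0$, and 0 if $\ell=1$. If $\ell\ge2$, Hölder's inequality and $|\bar A_f|\le p^{-1/2}$ bound its contribution by $\mathbb E|\bar A_f|^\ell\le p^{1-\ell/2}$. Each of these values is at most $p^{1-\nu_f/2}$.

Group the placements by their set $M$ of twin pairs, which is a partial matching of the $2q$ slots. Regard each twin pair as an edge between two units. There are no loops, so the units split into $c\le q/2$ cycles of length at least two, and some paths. A path may consist of one unit, and each path has exactly two unmatched slots. All units in one component have the same type.

Fix $M$ and the types, and let $j$ slots be unmatched. Each twin pair has total weight at most $N_H\cdot N_H^{-1}=1$. The unmatched slots form a covered placement without twins, so they have total weight at most $D^{-j}$.

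Now sum over the types, including the factors $\rho^{e(H_i)}$. A cycle of length $\ell\ge2$ contributes $\sum_H\rho^{\ell e(H)}\le\mu$. Each of the $j/2$ paths contributes at most $D$. The total for $M$ is thus at most $\mu^cD^{j/2}D^{-j}\le\mu^c$.

At most $8^q(2q)^{q-c}$ partial matchings have $c$ cycles. Indeed, there are at most $4^q$ choices for the set of unmatched slots. Pair the other slots in at most $q$ steps, each time choosing a partner for the first unpaired slot. There are at most $2^q$ choices for the steps that close a cycle. In such a step the partner is forced, and in every other step there are at most $2q$ options.

The weights $\omega,\omega'$ contribute at most $(9/4)^q$. Together with (4) and $\mu\ge2q$, this gives
$$\mathbb E(T-\mathbb ET)^q\le36^q\sum_{c\le q/2}(2q)^{q-c}\mu^c\le\big(102\sqrt{q\mu}\big)^q .$$
By Markov's inequality and $q/\mu\le5\cdot10^{-8}$,
$$P\big(|T-\mathbb ET|\ge\mu/16\big)\le\big(1632\sqrt{q/\mu}\big)^q\le\exp(-q)\le n^{-4}.$$
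A union bound over the $n^2$ pairs completes the proof. ∎

### Proof of Theorem 4

**Regime (I).** By Theorem 1, we can fix $b$ such that
$$\ln(\rho^{2b}r_b)\ge \frac{b\ln(\rho^2/\alpha)}{1+\epsilon/2}.$$
Start with a path $x_0x_1\cdots x_\ell$ rooted at $x_0$. At each $x_i$ with $i\ge1$, attach any rooted tree with $b$ nodes, identifying its root with $x_i$. Also attach a path of $b$ further nodes at $x_\ell$.

The end of this last path is the unique deepest node. So the rooted tree determines the nodes $x_i$ and the attached trees. We obtain $D=r_b^\ell$ distinct prime orbits, with $k=(\ell+1)b+1$, $R=b+1$ and $\kappa=1$. Moreover,
$$\mu=\rho^{2b}(\rho^{2b}r_b)^\ell .$$

Take the least $\ell$ with $\mu\ge10^8\ln n$. Then $k\le(1+\epsilon/2)k_++O(1)$ and $D\le4^k$. Since $R$ is constant, the second condition in (1) asks only that $np$ exceed a fixed power of $\ln n$. Listing the family takes $D\cdot\mathrm{poly}(k)$ time.

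In the other two regimes, take $k=\lfloor(1+\epsilon)k_+\rfloor$ and $R=k$. Every graph will contain the path $x_0x_1\cdots x_{k-1}$, rooted at $x_0$, and so will be prime. Since $D\le2^{k^2}$, the right side of the second condition in (1) is $\exp((\ln\ln n)^{O(1)})$. That condition therefore holds as soon as $np^\kappa=n^{\Omega(1)}$.

**Regime (II).** Fix $\kappa\in(1,1/\theta)$ with $(\kappa-1)(1+\epsilon)\theta/(1-\theta)>1$. Then $np^\kappa=n^{1-\theta\kappa}$. Put
$$c_i=\lfloor(\kappa-1)i\rfloor-\lfloor(\kappa-1)(i-1)\rfloor .$$
For each $i\ge k/\ln k$, join $x_i$ to any $c_i$ nodes among $x_1,\dots,x_{i-2}$.

To check sparsity, let $\phi_i$ be the fractional part of $(\kappa-1)i$. Charge $\phi_i$ of the edge $x_ix_{i+1}$ to $x_i$, and the rest to $x_{i+1}$. Charge every added edge to its later end. The root receives nothing, and $x_i$ receives at most $1-\phi_{i-1}+c_i+\phi_i=\kappa$. Hence every subgraph $F$ satisfies $e(F)\le\kappa h(F)$.

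The number of labeled graphs constructed is
$$\prod_{k/\ln k\le i<k}\binom{i-2}{c_i}\ge k^{(\kappa-1-o(1))k}.$$
An orbit arises at most once for each of its Hamiltonian paths that start at the root. The number of such paths is at most the product of the degrees, which is at most $(2\kappa)^k$ by the AM–GM inequality. Also $\rho^{2e(H)}\ge\rho^{2\kappa k}$. Therefore
$$\ln\mu\ge(\kappa-1-o(1))\,k\ln k\ge(1+\Omega(1))\ln\ln n .$$

**Regime (III).** Add any set of edges between nonconsecutive nodes among $x_1,\dots,x_{k-1}$. We can take $\kappa=k$, so that $np^\kappa=n^{1-o(1)}$. Each orbit arises at most $(k-1)!$ times. Therefore
$$\mu\ge\frac{\rho^{2(k-1)}(1+\rho^2)^{\binom{k-2}2}}{(k-1)!}=(\ln n)^{(1+\epsilon)^2-o(1)}.$$

In both regimes, $\mu\ge10^8\ln n$ for large $n$. ∎

### Proof of Theorem 5

**The tests are correct.** For a fixed set of $k$ nodes, the number of colorings in which it receives $k$ colors is binomial with mean $tr\ge12(k+3)\ln n$. By the Chernoff bounds and a union bound over at most $2n^k$ sets, all weights lie in $[1/2,3/2]$ with probability $1-O(n^{-3})$.

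The colorings are independent of the graphs. Conditioning on them, Theorems 3 and 4 show that, with probability $1-O(n^{-2})$, the test $T(u,y)\ge\mu/8$ holds exactly when $y=\pi(u)$.

**The common edges expand.** Call $f$ *common* if $A_f=B_f=1$. This happens independently for each $f$, with probability $p'=p^2+\rho p(1-p)\ge\rho p$.

For a set $U$ with $1\le|U|\le n/2$, the probability that fewer than $p'|U|(n-|U|)/2$ common edges leave $U$ is at most
$$\exp(-p'n|U|/16)\le n^{-4|U|}.$$
So, with probability $1-O(n^{-2})$, every set $U$ is joined to its complement by at least $p'|U|(n-|U|)/2$ common edges. With the same probability, both graphs have maximum degree at most $2np$, and $m=\Theta(n^2p)$.

Fix graphs and colorings with all these properties. The only remaining randomness is in Step 3.

**The matching spreads.** Step 2 matches $v_0$ correctly, and no incorrect match is ever made. Let $U\ne V$ be the matched set at the start of a round, and put $\sigma=\min(|U|,n-|U|)$.

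If an unmatched node $u$ picks a common edge $ux$ with $x\in U$, then $\pi(u)$ is a neighbor of $\pi(x)$, and $u$ gets matched. The number of nodes that pick such an edge is a sum of independent indicators. Its mean is at least
$$\frac{p'|U|(n-|U|)/2}{2np}\ge\frac{\rho\sigma}8\ge\frac\rho8 .$$
So, whatever happened earlier, the round matches at least $\rho\sigma/16$ new nodes with probability at least $1-\exp(-\rho/64)$. Call such a round successful.

While $|U|\le n/2$, a successful round multiplies $|U|$ by at least $1+\rho/16$. Afterwards it multiplies $n-|U|$ by at most $1-\rho/16$. Thus $O(\log n)$ successful rounds match all nodes. They occur within $\lceil\ln^2n\rceil$ rounds with probability $1-O(n^{-2})$.

**Running time.** Step 1 costs $2^{O(k)}(n+m)\log n$ operations. Step 2 makes $n$ tests, and each round makes at most $2n^2p=O(m)$ tests. Each test costs $O(D)=2^{O(k)}$ operations. Since $k=O(\log\log n)$, the total is $O(m\log^Cn)$ for a large enough $C$. ∎

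### Proof of Theorem 6

**(i)** Use the family of Theorem 4 with unit weights. Its members have $O(\log\log n)$ nodes, so $D\le1/\eta$ for large $n$.

The family is also good for correlation 1, where $\mu$ becomes $D$. Apply Theorem 3 with correlation 1 to each graph paired with itself. With probability $1-O(n^{-2})$, every vector $(X_H(v))_{H\in\mathcal H}$ and $(Y_H(y))_{H\in\mathcal H}$ has norm at most $\sqrt{3D}$.

Rounding moves each vector by at most $\eta\sqrt D/2$. It therefore changes each score by at most
$$\sqrt3\,\eta D+\eta^2D/4\le2 .$$
This is smaller than both margins around $\mu/8$ in Theorem 3. The test on the rounded entries is thus correct for all pairs.

**(ii)** We first bound the entropy of one row of the table. Let $Z$ be integer-valued with $\mathbb E|Z|\le\tau$. Comparison with the distribution proportional to $(\tau/(1+\tau))^{|z|}$ gives
$$\mathrm{Ent}(Z)\le\ln(1+2\tau)+\tau\ln(1+1/\tau)\le\min\{1+\ln(1+2\tau),\ 2\tau+\sqrt\tau\}.\tag{5}$$
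If $\eta Z$ is the rounded value of $X_H(v)$, then $|Z|\le2|X_H(v)|/\eta$. Since $X_H(v)$ has variance 1 and $\mathbb E|\bar A_f|\le2\sqrt p$,
$$\mathbb E|X_H(v)|\le\min\Big\{1,\ \big(n^{h(H)}(4p)^{e(H)}\big)^{1/2}\Big\}.$$

By (5), every entry has entropy $O((\ln\ln n)^3)$. An orbit with $n^{h(H)}(4p)^{e(H)}\le n^{-1/2}$, which we call *rare*, has entropy at most $n^{-1/8+o(1)}$. There are at most $k2^{k^2}=n^{o(1)}$ orbits in all, so the rare ones contribute $o(1)$ together. We count the others.

- In regime (I), an orbit that is not a tree has $e(H)\ge h(H)+1$. Hence $n^{h(H)}(4p)^{e(H)}\le4p(4np)^k=n^{-1+o(1)}$, and it is rare. By Theorem 1, there are at most $\alpha^{-(1+o(1))k}$ rooted trees with at most $k$ nodes.
- In regime (II), an orbit with $e(H)>(h(H)+1)/\theta$ satisfies $n^{h(H)}(4p)^{e(H)}\le4^{k^2}/n$, so it is rare. Every other orbit is a rooted tree with at most $(1/\theta-1)k+1$ added edges. There are at most $k^{(1/\theta-1+o(1))k}$ of these.
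- In regime (III), there are at most $k2^{\binom k2}$ orbits altogether.

We may assume that $k=\lfloor(1-\epsilon)k_-\rfloor$, since a smaller table is part of a larger one. Each of the three counts is then at most $(\ln n)^{1-\epsilon+o(1)}$. So one row has entropy $o(\ln n)$, and the rounded table $W'$ of $G'$ has entropy $o(n\ln n)$.

The rounded table $W$ of $G$ is independent of $\pi$. Consequently,
$$I(\pi;W,W')\le\mathrm{Ent}(W')=o(n\ln n).$$
Put $j=\lceil\delta n\rceil$. Any fixed guess agrees with $\pi$ on at least $j$ nodes with probability at most $\binom nj(n-j)!/n!=1/j!$. By Fano's inequality, every rule achieves such agreement with probability at most
$$\frac{I(\pi;W,W')+\ln2}{\ln j!}=o(1).$$
This completes the proof. ∎
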